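# A Square-Root Barrier for Tracking the Analytic Center with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online allocation with $n$ customer types, $m$ resources and unknown arrival probabilities. Fairness means keeping the acceptance probabilities near the analytic center of the optimal set of the fluid LP. Chen, Li and Ye obtain cumulative unfairness $O(\log T)$ using the histogram of past arrivals. We ask what is possible for policies that keep only the clock, the exact inventory and a fixed number of memory states.

Assume rational consumption vectors and a unique optimal dual price. Suppose some change in demand moves the analytic center to first order but leaves the expected consumption under the original center unchanged. Then every such policy has worst-case unfairness plus regret at least $\sqrt T/\mathrm{polylog}\,T$.

We also find the exact exponent when rewards are a positive linear function of consumption, capacity is scarce and $n\ge m+2$. On a small neighborhood of almost every such instance, the optimal worst-case unfairness has exponent
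$$\max\Big\{\frac12,\ \frac{n-1}{n-1+2m}\Big\}.$$
It is approached, with bounded regret, by memoryless policies that write their demand estimate into the inventory.

## 1 Introduction

When the linear program behind an allocation problem has many optimal solutions, the choice among them decides who is served. Chen, Li and Ye (2021) propose the analytic center of the optimal set as the fair choice. They score a policy by its *cumulative unfairness*, the total squared distance between its acceptance probabilities and that center. They obtain $O(\log T)$ unfairness together with bounded regret.

Their algorithm consults two records: the remaining inventory and the histogram of past arrivals. Many allocation rules consult only the first. Examples are protection levels and bid-price tables (Talluri and van Ryzin, 2004), budget balancing (Mehta et al., 2007), and prices computed by dual averaging (Nesterov, 2009). Could a randomized rule of this kind, perhaps with a few extra bits of state, be equally fair?

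Consider a clinic that offers four procedures, uses two resources, and wants to leave neither idle. Suppose it is running the fair lottery and demand turns out to differ slightly from its estimate.

- **Error a)** changes the rate at which resources are used. The inventory drifts, and the clinic can react.
- **Error b)** changes the mix of patients but not the rate at which resources are used. The fair lottery is now different, yet the inventory does not drift.

The clinic sees every arrival, so it has the data to detect error b). The difficulty is storing the evidence. It can use its few bits, or it can distort its decisions so that the inventory records the evidence. We determine what the best combination achieves.

### 1.1 Overview of Contributions

We call an error of the second kind a *hidden direction*. All results assume rational consumption and a unique optimal dual price. They concern the worst case over a small ball of arrival probabilities known to the policy.

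- **A barrier.** If a hidden direction exists, every policy with a fixed number $S$ of memory states has unfairness plus regret $\Omega(\sqrt T/\log^{S+5}T)$. The policy may depend arbitrarily on time and inventory (Theorem 1).
- **The exact exponent.** Suppose also that all resources bind and that the center locally identifies the $k$ unknown demand parameters. The optimal exponent is $\max\{1/2,\,k/(k+2m)\}$ if there is a hidden direction and $k/(k+2m)$ otherwise. It is the same for every fixed $S$ (Theorem 2).
- **Linear rewards.** For generic scarce instances with rewards linear in consumption and $n\ge m+2$, the exponent depends only on $n$ and $m$. Here the lower bound holds for unfairness alone, whatever the regret (Corollary 1).

### 1.2 Related Work

**Literature on fair online allocation**

The closest work is Chen, Li and Ye (2021), whose model and metric we adopt. They give no lower bound on unfairness. Jaillet, Podimata and Zhou (2024) and En et al. (2026) impose individual fairness as a constraint and bound the revenue lost. We know of no earlier bounds on cumulative unfairness under limited memory.

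| | Information kept | Cumulative unfairness |
|---|---|---|
| Chen, Li and Ye (2021) | inventory and histogram | $O(\log T)$ |
| This paper, $m+2\le n\le 2m+1$ | inventory and $S$ states | optimal exponent $1/2$ |
| This paper, $n\ge 2m+1$ | inventory and $S$ states | optimal exponent $\frac{n-1}{n-1+2m}$ |

*Table 1: Comparison on the instances of Corollary 1, for any fixed $S\ge1$. All upper bounds come with bounded regret.*

**Literature on simplifying LP-based policies**

Re-solving gives bounded regret on nondegenerate instances (Jasin and Kumar, 2012). With unknown arrival probabilities, $O(\log\log T)$ solves suffice (Li, Wang and Zhang, 2024). Li and Zhang (2026) remove the LP solves altogether, but still keep the histogram. Our results show that the histogram cannot in general be discarded if one wants to track the analytic center.

**Literature on memory and signaling**

Gamarnik, Tsitsiklis and Zubeldia (2018) and Xu and Zhong (2019) study how memory affects delay and stability in queueing systems. Our lower bound uses the coin problem for read-once branching programs (Brody and Verbin, 2010; Steinberger, 2013; Chattopadhyay et al., 2018). Those results do not apply directly, because our policy also reads and steers an inventory with polynomially many values.

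Hidden directions resemble the uninformative prices of Broder and Rusmevichientong (2012), although here every observation is informative. Using the controlled state to carry information goes back to Witsenhausen (1968).

Section 2 gives the model, Section 3 the results, and Section 4 the main lemmas and the matching policy. Proofs are in the appendix.

## 2 Model, Performance Metric, and Policies

### 2.1 Problem Formulation

In each period $t=1,\dots,T$, an order of type $j_t\in[n]$ arrives. Type $j$ pays $\mu_j$ and consumes $c_j\in\mathbb R^m$. The decision is $x_t\in\{0,1\}$, and the inventory $B_{t+1}=B_t-c_{j_t}x_t$ must stay nonnegative.

**Assumption 1 (Distribution).** The types are i.i.d. with an unknown probability vector $p>0$. The known data satisfy $\mu_j\in[0,1]$, $c_j\in[0,1]^m\cap\mathbb Q^m$, $c_j\neq0$, and $B_1=Tb$ with $b>0$.

Rationality confines the inventory to a translate of a lattice. With rationally independent $c_j$, the exact inventory would reveal how many orders of each type had been accepted.

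Write $G(p,y)=\sum_jp_jy_jc_j$. The fluid LP is
$$\mathrm{OPT}(p)=\max\Big\{\sum_jp_j\mu_jy_j:\ G(p,y)\le b,\ y\in[0,1]^n\Big\}.$$
Let $y^*(p)$ be the analytic center of its optimal set. It maximizes the sum of the logarithms of those slacks that do not vanish identically on that set.

### 2.2 Performance Measure

Let $y_{j,t}$ be the probability, given the past, that an order of type $j$ would be accepted in period $t$. Following Chen, Li and Ye, define
$$\mathrm{UF}_T=\mathbb E_p\sum_{t=1}^T\|y_t-y^*(p)\|^2,\qquad \mathrm{Reg}_T=T\,\mathrm{OPT}(p)-\mathbb E_p\sum_{t=1}^T\mu_{j_t}x_t .$$
All norms are Euclidean. The policy knows that $p$ lies in
$$\Theta=\{p^0+v:\ v\in\mathcal V,\ \|v\|\le r\}.$$
Here $p^0>0$ is a probability vector and $\mathcal V$ is a subspace of $\{v:\sum_jv_j=0\}$ of dimension $k\ge1$. The radius $r>0$ is any sufficiently small constant, independent of $T$.

### 2.3 Finite-Memory Policies

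An *$S$-state policy* keeps a memory $M_t\in[S]$ and plays $y_t=f_t(B_t,M_t)$. After seeing the outcome $o_t=(j_t,x_t)$, it draws $M_{t+1}$ from a distribution that depends on $(t,B_t,M_t,o_t)$.

These rules may depend arbitrarily on $T$, $\Theta$ and the known data. No continuity or monotonicity is required. A one-state policy is a table indexed by time and inventory. We write $Z_t=(B_t,M_t)$.

## 3 Results and Analysis

### 3.1 Main Results

**Assumption 2 (Unique dual price).** The function $b^\top\lambda+\sum_jp^0_j(\mu_j-c_j^\top\lambda)_+$ has a unique minimizer $\lambda^*$ over $\lambda\ge0$.

By strict complementarity, this implies the dual nondegeneracy condition of Chen, Li and Ye. It allows many primal optima, and it makes $y^*$ smooth near $p^0$ (Lemma 1).

Call $J=\{j:\mu_j=c_j^\top\lambda^*\}$ the set of *marginal* types. Regret is nonnegative, and we put
$$\mathrm{Loss}_T=\begin{cases}\sup_{p\in\Theta}\mathrm{UF}_T,&J=[n],\\ \sup_{p\in\Theta}(\mathrm{UF}_T+\mathrm{Reg}_T),&\text{otherwise.}\end{cases}$$
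A vector $v\in\mathcal V$ is a *hidden direction* if
$$G(v,y^*(p^0))=0\quad\text{and}\quad Dy^*(p^0)\,v\ne0 .$$

**Theorem 1.** *Under Assumptions 1 and 2, suppose $\mathcal V$ contains a hidden direction. For every fixed $S$ there is $c>0$ such that, for all large $T$, every $S$-state policy satisfies*
$$\mathrm{Loss}_T\ge c\,\sqrt T/(\log T)^{S+5}.$$

For the exact exponent we need one more condition.

**Assumption 3 (Binding resources and identifiability).** We have $\lambda^*>0$, and $Dy^*(p^0)$ is injective on $\mathcal V$.

**Theorem 2.** *Under Assumptions 1–3, let*
$$\gamma=\begin{cases}\max\{\frac12,\frac{k}{k+2m}\},&\text{if $\mathcal V$ contains a hidden direction},\\[2pt] \frac{k}{k+2m},&\text{otherwise.}\end{cases}$$

*(a) For every fixed $S$, every $S$-state policy has $\mathrm{Loss}_T=\Omega(T^\gamma/(\log T)^{S+5})$.*

*(b) For every $\eta>0$, some one-state policy has $\mathrm{UF}_T=O(T^{\gamma+\eta})$ and $\mathrm{Reg}_T=O(1)$, uniformly on $\Theta$.*

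**Corollary 1.** *Under Assumption 1, let $n\ge m+2$, let the $c_j$ span $\mathbb R^m$, and let $\mu_j=c_j^\top\lambda$ for all $j$ and some $\lambda>0$. Take $\mathcal V=\{v:\sum_jv_j=0\}$. Call $(p^0,b)$ scarce if $b=G(p^0,y)$ for some $y\in(0,1)^n$.*

*For almost every scarce pair, Theorem 2 applies with $\mathrm{Loss}_T=\sup_\Theta\mathrm{UF}_T$ and*
$$\gamma=\max\Big\{\frac12,\frac{n-1}{n-1+2m}\Big\}.$$
*This includes every scarce pair with $y^*_j(p^0)<1/2$ for all $j$.*

### 3.2 Two Sources of Unfairness

We first explain the exponents informally. A policy that is wrong by $\delta$ pays $T\delta^2$. Lemma 5 will show that detecting a hidden error of size $\delta$ costs about $\delta^{-2}$. Balancing the two gives $\sqrt T$.

The second obstacle is room. Accuracy $\delta$ requires $\delta^{-k}$ distinguishable estimates. Feedback of strength $\delta$ confines the inventory only to a cell of width $1/\delta$, and moves it by at most $T\delta$. So we need $\delta^{-k}\lesssim(T\delta^2)^m$. The next result makes this precise.

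**Proposition 1.** *Under Assumptions 1–3, there is $c>0$, independent of $S$ and $T$, such that every $S$-state policy satisfies*
$$\max\{1,\mathrm{Loss}_T\}\ge c\,(T^k/S^2)^{1/(k+2m)}.$$

In the setting of Corollary 1, polylogarithmic unfairness therefore needs $(\frac{n-1}2-o(1))\log_2T$ bits. The histogram uses at most $(n-1)\log_2T$ bits, which is optimal up to a factor $2+o(1)$.

### 3.3 Examples and Scope

For the clinic, take consumption vectors $(1,0),(0,1),(1,1),(1,\frac12)$, with $\lambda=(\frac12,\frac12)$, uniform $p^0$ and $b=(0.1,0.1)$. The lottery $(0.2,0.25,0.1,0.1)$ exhausts both resources, and every feasible $y$ has $y_j\le0.4$. Corollary 1 gives exponent $1/2$, whereas Proposition 1 alone gives $3/7$.

For a single resource, take $n\ge3$ rational durations with reward equal to duration, and let $b$ be less than half the expected demand. This is the hospital example of Chen, Li and Ye with more patient types. The first-order condition in Appendix A4 gives $y_j^*<1/2$ for all $j$. The exponent is $(n-1)/(n+1)$, which tends to one.

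Theorem 1 allows non-binding resources and unidentified parameters, but we do not determine the exact exponent there. We also do not claim the barrier for growing $S$. Logarithmically many states already detect some polynomially small biases (Braverman, Garg and Zamir, 2021).

## 4 Technical Analysis

Constants $c,C>0$ may change from line to line. They depend on the instance and on fixed parameters such as $S$, but not on $T$, the policy or $p\in\Theta$. We take $T$ large throughout.

### 4.1 Setup

Let $\mathcal Y$ be the set of $y\in[0,1]^n$ with $y_j=1$ when $\mu_j>c_j^\top\lambda^*$ and $y_j=0$ when $\mu_j<c_j^\top\lambda^*$. Given a reference lottery $y^\circ=y^*(p^\circ)$ with $p^\circ\in\Theta$, define
$$\omega_t=\sum_{j\in J}(y_{j,t}-y_j^\circ)^2+\sum_{j\notin J}|y_{j,t}-y^\circ_j|,\qquad \mathcal W=\mathbb E_p\sum_t\omega_t .$$

**Lemma 1.** *Under Assumptions 1 and 2, for $p$ near $p^0$, the price $\lambda^*$ remains optimal, $y^*(p)\in\mathcal Y$, and $0<y^*_j(p)<1$ on $J$. The center is analytic in $(p,b)$. If $\lambda^*>0$, then $\{c_j\}_{j\in J}$ spans $\mathbb R^m$ and the optimal set is $\{y\in\mathcal Y:G(p,y)=b\}$. For every policy and $p\in\Theta$,*
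$$\mathcal W\le C\big(\mathrm{Loss}_T+T\|p-p^\circ\|^2\big).\tag{1}$$

### 4.2 A Passive Observer Learns Little

In the *free system*, the lottery $y^\circ$ is used in every period and capacity is ignored. The outcomes are then i.i.d. with law
$$q^\circ(j,1)=p_jy_j^\circ,\qquad q^\circ(j,0)=p_j(1-y_j^\circ).$$
The memory still evolves by an arbitrary rule. Let $W_L$ be the consumption in $L$ periods.

For a hidden direction $v$, define the score $g(j,x)=v_j/p_j$. Whenever $g$ appears, we take $y^\circ=y^*(p^0)$. The score then has mean zero and is uncorrelated with consumption. As a result, its conditional mean given $W_L$ is of order $1/L$, rather than $1/\sqrt L$.

**Lemma 2.** *(a) If $\lambda^*>0$, then $\max_w\mathbb P(W_L=w)\le CL^{-m/2}$.*

*(b) For a hidden direction, let $\phi_L(w)=\mathbb E[g(o_1)\mid W_L=w]$. Then $|\phi_L(W_L)|\le C(\log T)/L$ with probability at least $1-T^{-4}$.*

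We use one result from complexity theory. A width-$w$ read-once branching program reads bits $\sigma_1,\dots,\sigma_N$ in order. It updates one of $w$ states by deterministic, time-dependent maps, and outputs a bit determined by its final state.

**Fact** (Chattopadhyay et al., 2018, first level of their Fourier bound; see also Steinberger, 2013). *If $A:\{\pm1\}^N\to\{0,1\}$, with $N\ge2$, is computed by such a program, then for uniform bits*
$$\sum_i|\mathbb E[A(\sigma)\sigma_i]|\le C_w(\log N)^w.$$

**Lemma 3.** *Let $M_0,\dots,M_N$, with $N\le T$, be a time-inhomogeneous Markov chain on $S$ states. Let $|f|\le1$ and $V_i=\mathbb E[f(M_N)\mid M_i]$. Then*
$$\sum_i\mathbb E|V_i-V_{i-1}|\le C(\log T)^{S+1}\big(\mathbb E|f(M_N)|+T^{-4}\big).$$

If we condition on the inventory at every $L$-th period, only the $S$ memory states remain at those times. Doing this at each dyadic scale extends Lemma 3 to an observer who reads the inventory.

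**Lemma 4.** *Start the free system, with $S$ memory states, from any state at any time $t_0$. Let $f$ be a function of $Z_{T'}$, where $T'\le T+1$ and $|f|\le1$. For a hidden direction,*
$$\sum_{t_0\le t<T'}\mathbb E\big|\mathbb E[g(o_t)f\mid Z_t]\big|\le C(\log T)^{S+3}\big(\mathbb E|f|+T^{-3}\big).$$

### 4.3 An Active Policy Pays for What It Learns

A real policy is not passive. We cut its path at random times into about $\mathcal W\log^2T$ runs, on each of which it is close to the free system. The cuts are made by a memoryless rule, so they cost only one extra state.

**Lemma 5.** *Let $v$ be a hidden direction and $p\in\Theta$. For every $S$-state policy, every $T'\le T+1$ and every $f$ with values in $[0,1]$,*
$$\Big|\tfrac{d}{d\varepsilon}\,\mathbb E_{p+\varepsilon v}f(Z_{T'})\big|_{\varepsilon=0}\Big|\le C(\log T)^{S+5}\sqrt{1+\mathcal W}.$$

### 4.4 Storing the Estimate in the Inventory

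We now describe the policy for Theorem 2(b). Let $D_t=B_t-(T-t+1)b$ be the surplus. The policy uses a precomputed family of *labels*. A label $a$ has a nonempty set $\Theta_a\subseteq\Theta$, an estimate $p^a\in\Theta_a$, and a position $z^a\in\mathbb R^m$ that may move with time. The policy acts on the label nearest to $D_t$, breaking ties by a fixed rule.

**Parameters.** Let $\kappa=\max\{2,k/m\}$ if there is a hidden direction and $\kappa=k/m$ otherwise, so that $\gamma=\kappa/(2+\kappa)$. Fix an integer $N\ge1$. Put $\chi=8+2\kappa$ and $R=T^{1/((2+\kappa)N+\chi)}$. For a small constant $\alpha$ and a large constant $K$, set
$$\alpha_l=\alpha R^{-l},\qquad w_l=R^{l+2},\qquad L_l=\lceil KR^{2l+3}\rceil,$$
$$\rho_l=R^{l+5+\kappa(l+1)},\qquad H_l=\lceil R^{(2+\kappa)l+\chi}\rceil .$$

**Steering.** Fix a linear map $\Gamma:\mathbb R^m\to\mathbb R^J$ with $G(p^0,\Gamma z)=z$. To *steer at level $l$* is to play $y^*(p^a)+\alpha_l\Gamma e$. Here $a$ is the nearest label and $e$ is the unit vector along $D_t-z^a$, or zero if $D_t=z^a$.

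**Probes.** Put $h_0=0$. If there is no hidden direction, put $I=0$. Otherwise let $h_1,\dots,h_I$ be a basis of $\{h\in\mathbb R^J:\sum_jh_jc_j=0\}$. Scale the basis so that
$$y^i(p)=y^*(p)+\mathrm{diag}(p)^{-1}h_i$$
lies in $\mathcal Y$ for $p$ near $p^0$. Each probe is itself optimal for $p$, because $G(p,y^i(p))=b$.

**Algorithm 1.** Start with one label, with set $\Theta$ and position $0$. Always reject an order that does not fit.

1. For $l=0,\dots,N-1$ and $i=0,\dots,I$, run stage $(l,i)$:
   - *Probe.* For $L_l$ periods play $y^i(p^a)$, where $a$ is the nearest label.
   - *Split.* Replace each label $a$ by its children. There is a child at each $z\in w_l\mathbb Z^m$ for which the set
   $$\Theta_{a,z}=\big\{p'\in\Theta_a:\ \|z-z^a-L_l\,G(p^a-p',y^i(p^a))\|\le18\sqrt m\,w_l\big\}\tag{2}$$
   is nonempty, and this is the child's set. Steer at level $l$ for $\lceil8\sqrt m\,w_l/\alpha_l\rceil$ periods.
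   - *Spread.* Take as many points of $R^{l+5}\mathbb Z^m$ as there are labels, as close to the origin as possible. Match labels to points so as to minimize the total squared distance. Move each label to its point at constant speed over $H_l$ periods, steering at level $l$.
2. *Hold.* Steer at level $N$ in all periods not used by the other steps.
3. *Unwind.* Take the stages in reverse order. For stage $(l,i)$, reverse the spreading motion over $H_l$ periods, then restore the parents for $H_l$ more periods. Steer at level $l$ throughout.
4. *Finish.* Steer at level $0$, with the original label, for the last $H_{-1}$ periods.

The labels and their paths do not depend on the observations, so this is a one-state policy. Call a label *accurate at level $l$* if $\|p^a-p\|\le2rR^{-l}$.

**Lemma 6.** *Ignore capacity, and steer at level $l$ with labels moving at speed at most $\alpha_l/8$. Let $d_s$ be the distance to the nearest label after $s$ periods. Let $\tau$ be the first time that label is inaccurate. For a suitable $\theta=c\alpha_l$,*
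$$\mathbb E[e^{\theta d_s};\,s\le\tau]\le e^{\theta(d_0-\alpha_ls/16)}+C\alpha_l^{-2}.\tag{3}$$
*Hence, with probability at least $1-e^{-cR}$, for all $s\le\min\{\tau,T\}$,*
$$d_s\le(d_0-\alpha_ls/16)_++R^{l+1}/10.\tag{4}$$

## References

- Braverman, M., Garg, S., Zamir, O. (2021). Tight space complexity of the coin problem. *FOCS*.
- Broder, J., Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research* 60.
- Brody, J., Verbin, E. (2010). The coin problem and pseudorandomness for branching programs. *FOCS*.
- Chattopadhyay, E., Hatami, P., Reingold, O., Tal, A. (2018). Improved pseudorandomness for unordered branching programs through local monotonicity. *STOC*.
- Chen, G., Li, X., Ye, Y. (2021). Fairer LP-based online allocation via analytical center. arXiv:2110.14621.
- Diaconis, P., Freedman, D. (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *Journal of Theoretical Probability* 1.
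- En, C., Faenza, Y., Lodi, A., Muñoz, G. (2026). Fair online resource allocation. arXiv:2606.18679.
- Gamarnik, D., Tsitsiklis, J., Zubeldia, M. (2018). Delay, memory, and messaging tradeoffs in distributed service systems. *Stochastic Systems* 8.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14.
- Jaillet, P., Podimata, C., Zhou, Z. (2024). Grace period is all you need: individual fairness without revenue loss in revenue management. arXiv:2402.08533.
- Jasin, S., Kumar, S. (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37.
- Li, G., Wang, Z., Zhang, J. (2024). Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.
- Li, M., Zhang, J. (2026). A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.
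- Mehta, A., Saberi, A., Vazirani, U., Vazirani, V. (2007). AdWords and generalized online matching. *Journal of the ACM* 54.
- Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. *Mathematical Programming* 120.
- Steinberger, J. (2013). The distinguishability of product distributions by read-once branching programs. *CCC*.
- Talluri, K., van Ryzin, G. (2004). *The Theory and Practice of Revenue Management*. Springer.
- Turpin, M., Michael, N., Kumar, V. (2014). CAPT: concurrent assignment and planning of trajectories for multiple robots. *International Journal of Robotics Research* 33.
- Witsenhausen, H. (1968). A counterexample in stochastic optimum control. *SIAM Journal on Control* 6.
- Xu, K., Zhong, Y. (2019). Information and memory in dynamic resource allocation. arXiv:1904.08365.

## Appendix: Proofs for Sections 3 and 4

### A1 Proof of Theorem 1

Let $v$ be a unit hidden direction. Put $\ell=(\log T)^{S+5}$ and $\varepsilon=c_0(\ell^2T)^{-1/4}$, so that $T\varepsilon^2=c_0^2\sqrt T/\ell$. We may assume $\mathrm{Loss}_T\le T\varepsilon^2$.

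By (1), $1+\mathcal W\le CT\varepsilon^2$ along the segment from $p^0$ to $p^1=p^0+\varepsilon v$. Integrate Lemma 5 along this segment. For every $t$, the laws of $Z_t$ under $p^0$ and $p^1$ are within total variation
$$C\varepsilon\ell\sqrt{T\varepsilon^2}=Cc_0^2 .$$
This is at most $1/2$ for small $c_0$. Since $y_t$ is a function of $Z_t$,
$$\mathbb E_{p^0}\|y_t-y^*(p^0)\|^2+\mathbb E_{p^1}\|y_t-y^*(p^1)\|^2\ge\tfrac14\|y^*(p^1)-y^*(p^0)\|^2\ge c\varepsilon^2 .$$
Summing over $t$ gives $\mathrm{Loss}_T\ge cT\varepsilon^2$. ∎

### A2 Proof of Proposition 1

No constant in this proof depends on $S$. Let $U=\max\{1,\mathrm{Loss}_T\}$, $\delta^2=U/T$ and $L=\lfloor c_1/\delta^2\rfloor$, with $c_1\le1/2$ small. If $L=0$, then $U>c_1T$ and we are done.

For small $r$, the map $y^*$ is bi-Lipschitz on $\Theta$. So there is a set $\mathcal P\subset\Theta$ of at least $c\delta^{-k}$ points whose centers are more than $20\delta$ apart. For each $p\in\mathcal P$, use the reference $y^\circ=y^*(p)$.

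Average over $t\in(T/2,T]$ and $p\in\mathcal P$, and apply (1) and Markov's inequality. For some $t$, at least half the points of $\mathcal P$ satisfy
$$\mathbb E_p\|y_t-y^*(p)\|^2\le8\delta^2,\qquad \sum_{s=t-L}^{t-1}\mathbb E_p\omega_s\le Cc_1 .\tag{5}$$

Fix such a $p$. The surplus has bounded increments with conditional mean $G(p,y^*(p)-y_s)$. Splitting off the martingale part and applying Cauchy–Schwarz to the rest gives $\mathbb E_p\|D_t\|^2\le CTU$. Hence, with probability at least $1/2$, $Z_t$ lies in the set $A_p$ of reachable states satisfying
$$\|f_t(B,M)-y^*(p)\|\le10\delta,\qquad\|B-(T-t+1)b\|\le C\sqrt{TU}.$$
The sets $A_p$ are disjoint. By rationality, their union has at most $CS(TU)^{m/2}$ elements.

We next show that each $A_p$ is large. Alongside the actual outcomes in periods $t-L,\dots,t-1$, record modified outcomes in which each decision on a type $j\notin J$ is replaced by $y^\circ_j$. By (5), the two records differ with probability at most $Cc_1$.

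Given the past, a modified outcome has relative entropy at most $C\omega_s$ with respect to $q^\circ$. Use convexity, the chain rule and Pinsker's inequality. They show that the law of $B_t$ is within total variation $C\sqrt{c_1}\le1/4$ of the law of $B_{t-L}-W_L$, with $W_L$ independent of $B_{t-L}$. Lemma 2(a) now gives $|A_p|\ge cL^{m/2}\ge c\delta^{-m}$.

Therefore $\delta^{-k-m}\le CS(TU)^{m/2}$, that is, $T^k\le CS^2U^{k+2m}$. ∎

### A3 Proof of Theorem 2

Part (a) follows from Theorem 1 and Proposition 1. For part (b), we analyze Algorithm 1 without the capacity check, and restore the check in Step 5.

Choose $\alpha\le1$ so that $y^*(p)+\alpha\Gamma e\in\mathcal Y$ for all $\|e\|\le1$ and all $p$ near $p^0$. Then take $r$ small enough that, for all $p\in\Theta$, $y\in[0,1]^n$, $z$ and $v$,
$$\|G(p,\Gamma z)-z\|\le\tfrac12\|z\|,\qquad\|G(v,y)\|\le\frac{\alpha}{16r}\|v\|.\tag{6}$$

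**Step 1: the probes identify $p$.** Suppose $v\in\mathcal V$ and $G(v,y^i(p^0))=0$ for all $i$. If there is no hidden direction, then $v=0$ by Assumption 3.

Otherwise the probes affinely span $\{y\in\operatorname{aff}\mathcal Y:G(p^0,y)=b\}$. This space is then contained in the corresponding space for $p^0+\varepsilon v$. Both have dimension $|J|-m$, so they coincide. The optimal set and its center are thus constant along $v$, and again $v=0$.

By continuity, for small $r$ and any $p^{(0)},\dots,p^{(I)}\in\Theta$,
$$\max_i\|G(v,y^i(p^{(i)}))\|\ge c\|v\|\qquad(v\in\mathcal V).\tag{7}$$

**Step 2: geometry of the labels.** By (2) and (7), two points of one label set after stage $(l,I)$ are within $Cw_l/L_l\le CR^{-l-1}/K$ of each other. For large $K$, every set used at level $l$ therefore has diameter at most $2rR^{-l}$. It follows from (2) that children lie within $CR^{l+3}$ of their parent. Distinct parents are at least $R^{l+4}$ apart.

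To count the labels at level $l$, cover $\Theta$ by $CR^{k(l+1)}$ cells of diameter $R^{-l-1}$. At a stage of level $l'\le l$ we have $L_{l'}R^{-l-1}\le Cw_{l'}$. So the children of one parent that meet one cell lie within $Cw_{l'}$ of each other, and there are $O(1)$ of them. The number of stages is bounded, so there are at most $CR^{k(l+1)}$ labels.

All positions at level $l<N$ are thus within $C\rho_l$ of the origin. All speeds are at most $C\rho_l/H_l\le\alpha_l/8$. The steps other than *Hold* take $O(H_{N-1})=o(T)$ periods, so the schedule fits.

Labels do not collide while spreading, by an argument of Turpin, Michael and Kumar (2014). If $z,z'$ are matched to $\hat z,\hat z'$, optimality gives $\langle z-z',\hat z-\hat z'\rangle\ge0$. Hence for $0\le s\le1$,
$$\|(1-s)(z-z')+s(\hat z-\hat z')\|^2\ge\big((1-s)^2+s^2\big)w_l^2\ge w_l^2/2.\tag{8}$$

**Step 3: the surplus follows a correct label.** By Azuma's inequality, the martingale part of the displacement stays below $w_l/10$ during each probe and each split, except with probability $e^{-cR}$. Call a path *good* if this holds and (4) holds in every steering phase before *Finish*. A path fails to be good with probability at most $Ce^{-cR}$.

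We claim that on a good path, stage $(l,i)$ starts within $w_l/10$ of a label $a$ with $p\in\Theta_a$. This holds initially. Assume it at the start of a stage.

*Probe.* While $a$ is nearest, the drift is $G(p^a-p,y^i(p^a))$. The displacement is at most $CR^{l+3}$, so $a$ stays nearest. At the end,
$$\|D-z^a-L_lG(p^a-p,y^i(p^a))\|\le w_l/5.\tag{9}$$

*Split.* By (9), the point of $w_l\mathbb Z^m$ nearest to $D$ is a child of $a$. So $d_0\le\sqrt m\,w_l/2$. All children of $a$ are accurate. While one of them is nearest, (6) bounds the drift by $2\alpha_l$, and the displacement in this phase is at most $17\sqrt m\,w_l$. Children of other parents are much farther away, so they never become nearest.

By (4), the phase ends within $w_l/10$ of a child $z$. Combining this with (9) and the displacement bound gives $p\in\Theta_{a,z}$.

*Spread.* By (4), the distance to the nearest label stays at most $w_l/5$. Increments are bounded, so (8) prevents the nearest label from changing. The phase ends at distance at most $R^{l+1}/10$, which proves the claim.

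The same argument applies to *Hold*, which ends at distance at most $R^{N+1}/10=w_{N-1}/10$. It also applies to each reversed motion. When the parents are restored, the distance to the correct parent is at most $CR^{l+3}$, while parents are at least $R^{l+4}$ apart. By (4), that parent stays nearest, and the distance falls to $R^{l+1}/10$ within $H_l$ periods. So *Finish* starts with $\|D\|\le R/10$.

**Step 4: unfairness.** On a good path, steering at level $l$ costs $CR^{-2l}$ per period and lasts $O(H_l)$ periods. Without a hidden direction, the same bounds hold for probes. With a hidden direction, the probes at level $l$ cost $O(L_l)=O(R^{2l+3})$, and $\kappa\ge2$. Other paths contribute $O(Te^{-cR})$. Therefore
$$\mathrm{UF}_T\le CR^{\kappa N+\chi}=C\,T^{(\kappa N+\chi)/((2+\kappa)N+\chi)} .$$
The exponent is below $\gamma+\eta$ for large $N$.

**Step 5: capacity and regret.** Let $\underline b=\min_ib_i$. On a good path, $\|D_t\|\le C\rho_l$ during any stage of level $l$ and during its unwinding. At least $H_{l-1}\ge R\rho_l$ periods then remain. *Hold* obeys the same bounds with $l=N-1$.

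During *Finish*, apply (3) with $l=0$ and $d_0\le R/10$. Its right side is at most $Ce^{\theta R/10}$ in the first half of the phase and at most $C$ in the second half. Since $H_{-1}\ge R^6$, these facts give
$$\mathbb P\big(\|D_t\|\ge\tfrac12\underline b\,(T-t+1)\big)\le Ce^{-c(T-t+1)}+Ce^{-cR},\qquad \mathbb E\|D_{T+1}\|\le C.\tag{10}$$

Let $\tau_0$ be the first period in which some inventory is below $1$, or $T+1$ if there is none. If $T-\tau_0+1\ge2/\underline b$, the event in (10) occurs at $\tau_0$. Hence $\mathbb E(T+1-\tau_0)=O(1)$. The capacity check has no effect before $\tau_0$, so it changes the expected reward and the unfairness by $O(1)$.

Without the check, every lottery lies in $\mathcal Y$. By identity (11) below, the regret is then $\lambda^{*\top}\mathbb ED_{T+1}=O(1)$. ∎

### A4 Proof of Corollary 1

For a scarce pair, the interior point $y$ is optimal. Complementary slackness and the spanning condition force $\lambda^*=\lambda$. So Assumption 2 holds, $\lambda^*>0$ and $J=[n]$.

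The center satisfies $G(p,y^*)=b$ and, for some $\nu\in\mathbb R^m$,
$$\frac1{y^*_j}-\frac1{1-y_j^*}=p_j\,c_j^\top\nu .$$
Suppose all $y_j^*<1/2$, so that $c_j^\top\nu>0$. If $Dy^*v=0$, differentiating along $v$ gives
$$v_j\,c_j^\top\nu+p_j\,c_j^\top\dot\nu=0,\qquad\sum_jv_jy_j^*c_j=0 .$$
Hence $\sum_jp_jy_j^*(c_j^\top\dot\nu)^2/(c_j^\top\nu)=0$, which forces $v=0$. So Assumption 3 holds at such pairs.

Such pairs exist: choose any $p$ and $\nu>0$, solve for $y^*$, and set $b=G(p,y^*)$. The scarce pairs form a connected, relatively open set on which $y^*$ is analytic. Injectivity therefore fails only on a null set.

Finally, $k=n-1>m$, so the map $v\mapsto G(v,y^*(p^0))$ has a nonzero kernel on $\mathcal V$. Under Assumption 3, any nonzero vector in that kernel is hidden. ∎

### A5 Proof of Lemma 1

Let $\mathcal B=\{i:\lambda_i^*>0\}$. Strict complementarity gives an optimal $y\in\mathcal Y$ with $0<y_j<1$ on $J$ and with positive slack in every resource outside $\mathcal B$.

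The restrictions of $\{c_j\}_{j\in J}$ to $\mathcal B$ span $\mathbb R^{\mathcal B}$. Otherwise a small change of $\lambda^*_{\mathcal B}$ orthogonal to them would preserve complementary slackness, contradicting uniqueness.

So for nearby $(p,b)$ we can adjust $y_J$ to keep the constraints in $\mathcal B$ tight and the strict inequalities strict. Thus $\lambda^*$ stays optimal, and the optimal set consists of the feasible $y\in\mathcal Y$ that are tight on $\mathcal B$. The center maximizes an analytic, strongly concave barrier subject to equations of full row rank. The implicit function theorem gives analyticity.

By duality,
$$\mathrm{Reg}_T=\lambda^{*\top}\mathbb EB_{T+1}+\sum_t\sum_{j\notin J}p_j\,|\mu_j-c_j^\top\lambda^*|\;\mathbb E|y_{j,t}-y_j^*| .\tag{11}$$
Since $B_{T+1}\ge0$, the non-marginal part of $\mathcal W$ is at most $C\,\mathrm{Reg}_T$. The marginal part is at most $2\mathrm{UF}_T+CT\|p-p^\circ\|^2$. ∎

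### A6 Proof of Lemma 2

In both parts $J$ is nonempty. The one-period consumption $\xi$ therefore has $0$ in its support, and this support generates a lattice of rank $d\ge1$. In part (a), $d=m$. Identify the lattice with $\mathbb Z^d$.

The characteristic function of $\xi$ has modulus at most $e^{-c\|\zeta\|^2}$ for $\zeta\in[-\pi,\pi]^d$. This holds uniformly over laws with the same support and probabilities bounded below. Fourier inversion gives (a).

For (b), we use exponential tilting, as in Diaconis and Freedman (1988), to show
$$|\phi_L(w)|\le C\big(L^{-1}+\|w/L-\mathbb E\xi\|^2\big).\tag{12}$$
Since $g$ is bounded, we may assume that $L$ is large and $\|w/L-\mathbb E\xi\|$ is small. Tilt $q^\circ$ by $e^{\vartheta^\top\xi}$ so that $\mathbb E_\vartheta\xi=w/L$. Then $\|\vartheta\|\le C\|w/L-\mathbb E\xi\|$, and the conditional law given $W_L=w$ is unchanged.

We have $\mathbb Eg=0$ and $\mathbb E[g\xi]=G(v,y^\circ)=0$. Hence $|\mathbb E_\vartheta g|\le C\|\vartheta\|^2$. Write
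$$g=\mathbb E_\vartheta g+a^\top(\xi-w/L)+\tilde g,$$
where $\tilde g$ is bounded and orthogonal to $1$ and $\xi$ under the tilted law. By exchangeability, the middle term has conditional mean zero given $W_L=w$.

Orthogonality gives $|\mathbb E_\vartheta[\tilde ge^{i\zeta^\top\xi}]|\le C\|\zeta\|^2$. By Fourier inversion,
$$|\mathbb E_\vartheta[\tilde g(o_1);W_L=w]|\le C\int\|\zeta\|^2e^{-c(L-1)\|\zeta\|^2}d\zeta\le CL^{-1-d/2}.$$
The local central limit theorem at the mean gives $\mathbb P_\vartheta(W_L=w)\ge cL^{-d/2}$, uniformly over these laws. This proves (12), and Hoeffding's inequality gives (b). ∎

### A7 Proof of Lemma 3

By conditioning and linearity, we may assume that $M_0$ is fixed and that $f$ is the indicator of one state. Let $P_i$ be the $i$-th transition kernel, and put
$$a_i=\tfrac12\big(\operatorname{sgn}(V_i-V_{i-1})-\mathbb E[\operatorname{sgn}(V_i-V_{i-1})\mid M_{i-1}]\big).$$
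This is a function of $(M_{i-1},M_i)$, bounded by $1$, with conditional mean zero. So the entrywise product $P_i(1+\vartheta a_i)$ is a kernel for $|\vartheta|\le1$.

Let $\pi(\vartheta)$ be the probability that $f=1$ under these kernels. Then
$$\pi'(0)=\tfrac12\sum_i\mathbb E|V_i-V_{i-1}|.$$
The same chain is obtained by reading independent signs $\sigma_i$ of mean $\vartheta$ and using the kernels $P_i(1+\sigma_ia_i)$.

Run $K=\max\{1,\lfloor(2\pi(0)+T^{-4})^{-1}\rfloor\}$ independent copies in sequence, and accept if any copy ends with $f=1$. This needs one extra absorbing state. Every kernel is a mixture of deterministic maps. So the procedure is a mixture, independent of $\vartheta$, of branching programs of width $S+1$ and length at most $T^5$.

The Fact bounds the derivative at zero of its acceptance probability:
$$K(1-\pi(0))^{K-1}\pi'(0)\le C(\log T)^{S+1}.$$
Finally, $(1-\pi(0))^{K-1}\ge1/2$ and $1/K\le2(2\pi(0)+T^{-4})$. ∎

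### A8 Proof of Lemma 4

Put $V_t=\mathbb E[f\mid Z_t]$ and $\phi_{t,L}=\phi_L(B_t-B_{t+L})$. Let $L(t)$ be the largest power of two not exceeding $T'-t$. Define $\psi_{t,1}=g(o_t)-\phi_{t,1}$ and $\psi_{t,L}=\phi_{t,L/2}-\phi_{t,L}$. Then
$$g(o_t)=\phi_{t,L(t)}+\sum_{L=1,2,4,\dots,L(t)}\psi_{t,L}.$$
By Lemma 2(b), the first terms contribute at most $C(\log T)^2\mathbb E|f|+CT^{-3}$ in total.

The outcomes from period $t$ on are i.i.d. and independent of $Z_t$. The tower property gives $\mathbb E[\psi_{t,L}\mid Z_t,B_{t+L}]=0$. Consequently, with
$$X_{t,L}=V_{t+L}-\mathbb E[V_{t+L}\mid Z_t,B_{t+L}],$$
we have $\mathbb E[\psi_{t,L}f\mid Z_t]=\mathbb E[\psi_{t,L}X_{t,L}\mid Z_t]$. Lemma 2(b) yields
$$\mathbb E\big|\mathbb E[\psi_{t,L}f\mid Z_t]\big|\le\frac{C\log T}{L}\,\mathbb E|X_{t,L}|+CT^{-4}.\tag{13}$$

Fix $L$, and list one residue class modulo $L$ in $[t_0,T']$ as $s_0<\dots<s_N$. Condition on $\mathcal S=(B_{s_0},\dots,B_{s_N},B_{T'})$. The blocks of outcomes remain independent, so the memory sampled at these times is a Markov chain on $S$ states.

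Let $\tilde V_i=\mathbb E[f\mid\mathcal S,M_{s_i}]$. It is a function of $Z_{s_i}$ and of the later increments of $\mathcal S$. Those increments are independent of the history $\mathcal F_{s_i}$ up to the start of period $s_i$. Integrating them out gives
$$\mathbb E[\tilde V_i\mid\mathcal F_{s_i}]=V_{s_i},\qquad\mathbb E[\tilde V_{i-1}\mid\mathcal F_{s_i}]=\mathbb E[V_{s_i}\mid Z_{s_{i-1}},B_{s_i}].$$
So $\mathbb E|X_{s_{i-1},L}|\le\mathbb E|\tilde V_i-\tilde V_{i-1}|$. By Lemma 3, applied given $\mathcal S$, the sum over the class is at most $C(\log T)^{S+1}(\mathbb E|f|+T^{-4})$.

There are $L$ classes, which cancels the factor $1/L$ in (13). Summing over the $O(\log T)$ scales completes the proof. ∎

### A9 Proof of Lemma 5

Let $P$ be the law of the process under $p$. Put $V_t=\mathbb E_P[f(Z_{T'})\mid Z_t]$ and $\Delta_t=V_{t+1}-V_t$. The derivative equals $\sum_{t<T'}\mathbb E_P[g(o_t)\Delta_t]$, and $\sum_t\mathbb E_P\Delta_t^2\le1$. Define
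$$\delta_t=\sqrt{\omega_t}\;\mathbb E_P[\,|\Delta_t|\mid Z_t].$$
By Cauchy–Schwarz, $\sum_t\mathbb E_P\delta_t\le\sqrt{\mathcal W}$.

**Step 1: marking.** Let $\Lambda=C_0\log^2T$, with $C_0$ large. Mark period $t$ with probability $u_t=\min\{1,\Lambda\omega_t\}$, independently of the arrival.

Accept a type $j\in J$ with probability $y_{j,t}$ whether or not the period is marked. Accept a type $j\notin J$ with probability $y_j^\circ$ in an unmarked period, and with probability $y_j^\circ+(y_{j,t}-y_j^\circ)/u_t\in[0,1]$ in a marked one. This leaves the law of the policy unchanged.

The expected number of marks is at most $\Lambda\mathcal W$. By Cauchy–Schwarz, marked periods contribute at most $C\sqrt{\Lambda\mathcal W}$ to the derivative.

Let $q_t$ be the law of the outcome in an unmarked period. When $u_t<1$, it has the same support as $q^\circ$, and
$$|q_t/q^\circ-1|\le C\sqrt{\omega_t}\le1/2.\tag{14}$$
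Put $\bar V_t(o)=\mathbb E_P[V_{t+1}\mid Z_t,o_t=o]$ and
$$A_t=(1-u_t)\sum_oq^\circ(o)g(o)\bar V_t(o),$$
with $A_t=0$ if $u_t=1$. By (14), the unmarked contribution of period $t$, given $Z_t$, is within $C\delta_t$ of $A_t$. It remains to prove
$$\sum_t\mathbb E_P|A_t|\le C(\log T)^{S+4}\sqrt{1+\Lambda\mathcal W}.\tag{15}$$

**Step 2: a run is almost free.** Split periods $1,\dots,T'-1$ into *runs*, each ending at a marked period or at period $T'-1$. Condition on a run starting at time $t_0$ in a given state, and let $v_0=V_{t_0}$.

Let $Q$ be the law of the following free system with $S+1$ states, started from the same state. Outcomes have law $q^\circ$. With probability $u_t$ the memory enters an absorbing state $\dagger$, which represents a mark. Otherwise it is updated as in the policy.

Consider the path of the run, excluding the outcome of its marked period. Its log-likelihood ratio between $P$ and $Q$ is
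$$X=\sum\log(q_t/q^\circ)(o_t),$$
where the sum is over the unmarked periods.

Since $(1-u)e^u\le1$, the process $\exp(\sum_{t_0\le s<t}u_s)\mathbf 1\{\text{no mark before }t\}$ is a supermartingale under both laws. So, except with probability $T^{-3}$, the unmarked periods satisfy $\sum\omega_t\le3(\log T)/\Lambda$.

By (14), each term of $X$ is bounded by $C\sqrt{\omega_t}$ and has conditional mean $O(\omega_t)$ under either law. Apply Azuma's inequality with these predictable bounds. For large $C_0$, it gives $|X|\le1$ except with probability $2T^{-3}$, under both laws. Thus every functional $0\le Y\le CT$ of this path satisfies
$$\mathbb E_PY\le3\,\mathbb E_QY+CT^{-2},\qquad\mathbb E_QY\le3\,\mathbb E_PY+CT^{-2}.\tag{16}$$

**Step 3: the bound on one run.** Define functions of the state by
$$U_t=(V_t-v_0)\mathbf 1\{M_t\ne\dagger\},\qquad\varrho_t=U_t-\mathbb E_Q[U_{t+1}\mid Z_t].$$
Then $|\varrho_t|\le2$, and $\varrho_t=0$ at $\dagger$. At other states, the martingale property of $V$ under $P$ gives
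$$\varrho_t=\mathbb E_P[(V_{t+1}-v_0)\mathbf 1\{t\text{ marked}\}\mid Z_t]+(1-u_t)\sum_o(q_t-q^\circ)(o)\,(\bar V_t(o)-V_t).\tag{17}$$
By (14), the last term is at most $C\delta_t$ in absolute value.

We also have
$$U_{t+1}=\mathbb E_Q\Big[U_{T'}+\sum_{t<s<T'}\varrho_s\;\Big|\;Z_{t+1}\Big],\qquad\mathbb E_Q[g(o_t)U_{t+1}\mid Z_t]=A_t\mathbf 1\{M_t\neq\dagger\}.$$
Apply Lemma 4, with $S+1$ states, to $U_{T'}$ and to each $\varrho_s/2$. This gives
$$\mathbb E_Q\sum_{t\in\text{run}}|A_t|\le C(\log T)^{S+4}\Big(\mathbb E_Q\Big[|U_{T'}|+\sum_{t\in\text{run}}|\varrho_t|\Big]+T^{-2}\Big).$$
Use (16) on both sides, and then (17). Writing $\Delta_{\rm run}$ for the increment of $V$ over the run, we obtain
$$\mathbb E_P\sum_{t\in\text{run}}|A_t|\le C(\log T)^{S+4}\Big(\mathbb E_P|\Delta_{\rm run}|+\mathbb E_P\sum_{t\in\text{run}}\delta_t+T^{-2}\Big).$$

**Step 4: summing over runs.** There are at most $T$ runs, and at most $1+\Lambda\mathcal W$ in expectation. Their endpoints are stopping times, so $\mathbb E_P\sum\Delta_{\rm run}^2\le1$. By Cauchy–Schwarz,
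$$\mathbb E_P\sum|\Delta_{\rm run}|\le\sqrt{1+\Lambda\mathcal W}.$$
Together with the bound on $\sum_t\mathbb E_P\delta_t$, this proves (15) and the lemma. ∎

### A10 Proof of Lemma 6

We use the drift method of Hajek (1982). Suppose the nearest label $a$ is accurate, and let $d=\|D_t-z^a\|$. In one period, $D_t-z^a$ changes by a vector $\Delta$ with $\|\Delta\|\le\sqrt m+1$. By (6) and the speed limit,
$$\mathbb E[e^\top\Delta]\le\frac{\alpha_l}8-\frac{\alpha_l}2+\frac{\alpha_l}8=-\frac{\alpha_l}4 .$$

The change $\zeta$ in the distance to $a$ satisfies $|\zeta|\le\sqrt m+1$ and $\zeta\le e^\top\Delta+\|\Delta\|^2/(2d)$. Hence $\mathbb E\zeta\le-\alpha_l/8$ whenever $d\ge C/\alpha_l$. In that case the choice $\theta=\alpha_l/(16(\sqrt m+1)^2)$ gives
$$\mathbb E\exp(\theta\zeta)\le1-\theta\alpha_l/16.$$
If $d<C/\alpha_l$, then $\exp(\theta(d+\zeta))\le C$.

The distance to the nearest label is at most the distance to $a$. So the left side $F_s$ of (3) satisfies
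$$F_{s+1}\le(1-\theta\alpha_l/16)F_s+C,$$
which proves (3). Finally, $\theta R^{l+1}\ge cR$, while $T$ and $1/\alpha_l$ are polynomial in $R$. Markov's inequality and a union bound give (4). ∎
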